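\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spm}{\{-1,1\}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tops}[2]{\texorpdfstring{#1}{#2}}

\begin{document}

\title{A Dimension-Free Gaussian Comparison\\ for Randomly Signed Sums of Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

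\begin{abstract}
Let $X=\sum_{i=1}^n x_iv_i$, where the $x_i$ are independent uniform signs and the vectors $v_i\in\R^d$ have length at most $M$ and satisfy $\sum_i v_iv_i^T\preceq I$. We prove that, in every dimension, each origin-symmetric convex body $K$ of standard Gaussian measure $\gamma(K)\geq 1/2$ satisfies $\Pr[X\in(1+7M)K]\geq\gamma(K)$. The linear dependence on $M$ is optimal. With no condition on $\gamma(K)$, we prove $\Pr[X\in(1+2M)K+B]\geq\gamma(K)$ for every symmetric convex set $B$ that contains a signed sum of each subfamily of the vectors.

The proof combines a local concentration inequality for vector Rademacher sums with the fact, proved here, that for $M\leq 1/2$ a Gaussian perturbation of variance $2M$ makes $X$ strongly log-concave.
\end{abstract}

\section{Introduction}

\subsection{Background}

Tomaszewski asked, in a problem published in 1986~\cite{Guy86}, whether a sum $X=\sum a_ix_i$ with independent uniform signs $x_i$ and $\sum a_i^2=1$ must satisfy $\Pr[|X|\leq1]\geq1/2$. Keller and Klein~\cite{KK22} proved that it must. For small weights their proof compares $X$ with a Gaussian. In much of the remaining range it uses a `segment comparison' inequality, which stands in for the unimodality of the Gaussian density. Both steps reflect a principle that guides much of the work on Rademacher sums (see, e.g.,~\cite{BD15,Efron69,Pinelis12}): such a sum should be about as concentrated around the origin as a Gaussian with the same variance.

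We study this principle for sums of vectors. Segments around the origin are then replaced by symmetric convex bodies, or equivalently, the absolute value is replaced by an arbitrary norm.

\begin{question}\label{q:main}
Let $X=\sum x_iv_i$ have identity covariance in $\R^d$, and suppose that $M=\max_i|v_i|$ is small. Does every symmetric convex body, after a slight enlargement, contain $X$ with probability at least the Gaussian measure of the original body, however large $d$ is?
\end{question}

For each unit vector $\theta$, the projection $\ip{X}{\theta}$ is a Rademacher sum of variance $1$, and $M$ is the largest weight that appears in any of these sums. So the assumption only says that all one-dimensional projections have small weights. It allows $n$ to be proportional to $d$, in which case the law of $X$ may be very far from Gaussian (see Section~\ref{ssec:examples}). Three lines of work bear on the question.
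\begin{itemize}
\item \emph{Normal approximation.} The Berry-Esseen bounds over convex sets of Bentkus~\cite{Bentkus05} and Zhilova~\cite{Zhilova26} are governed by $\sum|v_i|^3\geq d^{3/2}/\sqrt n$ and by $\sum|v_i|^4\geq d^2/n$, respectively. For rectangles the dependence on $d$ is logarithmic~\cite{CCK17}. No bound on the difference of the two probabilities can tend to $0$ with $M$ uniformly in $d$.

\item \emph{Comparison in Banach spaces.} Let $G=\sum g_iv_i$, with independent standard Gaussians $g_i$. For every norm one has $\E\|X\|\leq\sqrt{\pi/2}\,\E\|G\|$ and $\Pr[\|X\|>Ct]\leq C\Pr[\|G\|>t]$, with an absolute constant $C$; see~\cite{KW92,LT91}. These bounds do not involve the dimension. However, they lose constant factors, and they say nothing about sets of small Gaussian measure.

\item \emph{Vector balancing.} For a small set, even the existence of one signed sum inside it is a difficult matter. Banaszczyk~\cite{Ban98} proved that vectors of length at most $1/5$ have a signed sum in any convex body of Gaussian measure at least $1/2$. Guo, Fang and Lu~\cite{GFL26} recently proved the Koml\'os conjecture (see also~\cite{KL26}). Lower bounds on the \emph{number} of good signings are known for Euclidean balls~\cite{Beck83,HJNS24,HPS25} and for cubes~\cite{AS26}.
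\end{itemize}

\subsection{Our results}

We answer Question~\ref{q:main} affirmatively. Let $\gamma$ be the standard Gaussian measure on $\R^d$, and consider vectors with
\begin{equation}\label{eq:norm}
\sum_{i=1}^n v_iv_i^T\preceq I\qquad\mbox{and}\qquad |v_i|\leq M\quad\mbox{for all }i.
\end{equation}

\begin{theorem}\label{thm:main}
Let $X=\sum_{i=1}^nx_iv_i$, where $v_1,\ldots,v_n\in\R^d$ satisfy~\eqref{eq:norm} and the $x_i$ are independent uniform signs. For every symmetric convex body $K$ with $\gamma(K)\geq1/2$,
\begin{equation}\label{eq:main}
\Pr[X\in(1+7M)K]\geq\gamma(K).
\end{equation}
\end{theorem}

In particular, in every norm, at least half of the signed sums are no longer than $1+7M$ times the median length of a standard Gaussian vector. No probability is lost in~\eqref{eq:main}, so the same comparison holds for all higher quantiles. The factor cannot be replaced by $1+M/2$, even for $d=1$.

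Theorem~\ref{thm:main} is a special case of an inequality for sets of arbitrarily small measure. Say that a symmetric convex set $B$ \emph{balances} $v_1,\ldots,v_n$ if for every $S\subseteq[n]$ there are signs $r_i$ with $\sum_{i\in S}r_iv_i\in B$. For a given norm, the least radius $H$ of a balancing ball is the \emph{hereditary discrepancy} of the vectors.

\begin{theorem}\label{thm:general}
Let $B$ balance $v_1,\ldots,v_n\in\R^d$, and let $K\subseteq\R^d$ be closed, symmetric and convex. If~\eqref{eq:norm} holds, then
\begin{equation}\label{eq:general}
\Pr[X\in(1+2M)K+B]\geq\gamma(K).
\end{equation}
Without assuming~\eqref{eq:norm}, we have
\begin{equation}\label{eq:crude}
\Pr\big[X\in\sqrt{8/\pi}\,K+B\big]\geq\Pr[G\in K].
\end{equation}
\end{theorem}

Thus, when $X$ has identity covariance, every quantile of $\|X\|$ is at most $1+2M$ times the corresponding quantile of $\|G\|$, plus $H$. No smaller additive term works for all subfamilies of the vectors. Since $X$ and $G$ transform in the same way under linear maps, this statement holds for any invertible covariance $\Sigma$, with $M^2=\max_i\ip{v_i}{\Sigma^{-1}v_i}$.

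Theorem~\ref{thm:general} converts a hereditary balancing result into a probability estimate. Banaszczyk's theorem gives Theorem~\ref{thm:main}, and the theorem of Guo, Fang and Lu gives the following.

\begin{corollary}\label{cor:komlos}
Let $|v_i|\leq1$ for all $i$, let $\sigma_j^2$ be the variance of the coordinate $X_j$, and let $g\sim N(0,1)$. For all $t_1,\ldots,t_d>0$,
\[
\Pr\Big[\forall j\colon\ |X_j|\leq\sqrt{8/\pi}\,t_j+3\sqrt{2\pi}\Big]\geq\prod_{j=1}^d\Pr[\sigma_j|g|\leq t_j].
\]
\end{corollary}

Akbas and Sra~\cite{AS26} showed that $\Pr[\|X\|_\infty\leq t]\geq\exp(-O(n/t^2))$ for $t$ above an absolute constant. As $\sum\sigma_j^2\leq n$, Corollary~\ref{cor:komlos} contains a bound of this form. For fixed $d$ and $t$ it gives the polynomial order $n^{-d/2}$.

\subsection{Our tools}

The proof of Theorem~\ref{thm:general} rests on two results, which we combine with Royen's Gaussian correlation inequality~\cite{Royen14}.

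\paragraph{Log-concavity after a small perturbation.} The first tool is responsible for the factor $1+2M$.

\begin{theorem}\label{thm:logconcave}
Assume~\eqref{eq:norm} with $0<M\leq1/2$, and let $Z$ be a standard Gaussian vector independent of $X$. The density $p$ of $X+\sqrt{2M}\,Z$ satisfies
\[
-\nabla^2\log p(y)\succeq\frac{1}{1+4M}\,I\qquad\mbox{for all }y\in\R^d.
\]
\end{theorem}

This amounts to a covariance bound for an Ising model in an arbitrary external field. The bounds of~\cite{BB19,EKZ22} require the spectrum of the interaction matrix to lie in an interval of length less than $1$, and~\cite{MS25} treats a single large negative eigenvalue. Our interaction may have any number of negative eigenvalues of size $1/(2M)$. We follow the $L^2$ proof of the Brascamp-Lieb inequality~\cite{BL76}, which goes back to H\"ormander, and split the resulting Bochner identity into terms involving two signs. Such a splitting is a known route to spectral gaps of spin systems; see~\cite{BCDP06}. The point here is that the main error term is small unless the signs are biased, and biased signs have a smaller variance, which pays for it.

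Theorem~\ref{thm:logconcave} also improves the classical factor $\sqrt{\pi/2}$ when $M$ is small.

\begin{corollary}\label{cor:convex}
Under~\eqref{eq:norm}, every convex $\phi\colon\R^d\to\R$ satisfies $\E\phi(X)\leq\E\phi((1+2M)Z)$.
\end{corollary}

\paragraph{A local concentration inequality in every dimension.} The second tool removes the perturbation, at the price of a single copy of $B$.

\begin{theorem}\label{thm:anderson}
Let $B$ balance $v_1,\ldots,v_n$, and let $K$ be symmetric and convex. For all $y\in\R^d$ and $s\in[-1,1]$,
\begin{equation}\label{eq:anderson}
\Pr[X\in K+y]\leq\Pr[X\in K+B]\qquad\mbox{and}\qquad\Pr[X\in K+y]\leq\Pr[X\in K+sy+2B].
\end{equation}
\end{theorem}

This is a vector form of segment comparison~\cite{KK19,KK22}, and a discrete form of Anderson's inequality~\cite{Anderson55}. We deduce it from an inequality of Brunn-Minkowski type. Related discrete inequalities appear in~\cite{AD78,HKS21,KlL19}. They impose order or exclusion conditions on the rounding of midpoints, whereas balancing signs come with no such structure. For totally unimodular systems, where rounding can be done with no error, log-concavity of lattice point counts along lines was recently established by Leake and Mohammadi Yekta~\cite{LM26}.

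By itself, Theorem~\ref{thm:anderson} gives a reverse Littlewood-Offord inequality in every norm.

\begin{corollary}\label{cor:rlo}
Let $\|\cdot\|$ be a norm on $\R^d$, and let $v_1,\ldots,v_n$ have norm at most $1$ and hereditary discrepancy $H$. For every $s>0$,
\[
\Pr[\|X\|\leq H+s]\geq\frac12\Big(1+\frac{2\sqrt{dn}}{s}\Big)^{-d}.
\]
\end{corollary}

For comparison, Beck~\cite{Beck83} obtained the order $n^{-d/2}$ for the Euclidean ball of radius $\sqrt d$.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} contains notation, the results we quote, examples, and the plan of the proof. We prove Theorem~\ref{thm:anderson} in Section~\ref{sec:local} and Theorem~\ref{thm:logconcave} in Section~\ref{sec:logconcave}, with one calculation left to Appendix~\ref{app:two}. Section~\ref{sec:proof} derives the comparison theorems and the corollaries. Section~\ref{sec:open} lists open problems.

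\section{Preliminaries and Structure of the Proof}\label{sec:prelim}

\subsection{Notation and quoted results}

\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$, and $|\cdot|$ for the Euclidean norm of a vector or the size of a finite set. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. A set $K$ is \emph{symmetric} if $K=-K$, and a set $C$ is \emph{centrally symmetric} if $C=2c-C$ for some point $c$. A \emph{convex body} is a compact convex set with nonempty interior. A vector indexed by $S\subseteq[n]$ is regarded as a vector of $\R^n$ that vanishes outside $S$.

\paragraph{Setting.} $V$ is the $d\times n$ matrix with columns $v_1,\ldots,v_n$, so that $X=Vx$ has covariance $\Sigma=VV^T$. The Gaussian vector $G=\sum g_iv_i$ has the same covariance, and $Z$ has law $\gamma$. We assume $M>0$, since otherwise $X=0$ and there is nothing to prove.

\paragraph{Quoted results.} We use the following theorems.
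\begin{enumerate}
\item[(Q1)] Pr\'ekopa~\cite{Prekopa73}: integrating a log-concave function over some of its variables gives a log-concave function of the others.
\item[(Q2)] Anderson~\cite{Anderson55}: if $\Sigma\preceq I$, then $\Pr[G\in K]\geq\gamma(K)$ for closed symmetric convex $K$.
\item[(Q3)] Royen~\cite{Royen14}: if $W$ is a centered Gaussian vector and $K,L$ are closed symmetric convex sets, then $\Pr[W\in K\cap L]\geq\Pr[W\in K]\Pr[W\in L]$.
\item[(Q4)] Banaszczyk~\cite{Ban98}: vectors of length at most $1/5$ have a signed sum in every convex body $K$ with $\gamma(K)\geq1/2$.
\item[(Q5)] Guo, Fang and Lu~\cite{GFL26}: vectors of length at most $1$ have a signed sum whose $\ell_\infty$ norm is at most $3\sqrt{2\pi}$.
\item[(Q6)] Harg\'e~\cite{Harge04}: if $Y$ has mean zero and has a log-concave density with respect to the law of a centered Gaussian vector $W$, then $\E\phi(Y)\leq\E\phi(W)$ for every convex $\phi$.
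\end{enumerate}
The last two are needed only for Corollaries~\ref{cor:komlos} and~\ref{cor:convex}.

\subsection{A basic lemma -- rounding to signs}

The next lemma is due to Lov\'asz, Spencer and Vesztergombi~\cite{LSV86}. We include its short proof.

\begin{lemma}\label{lem:round}
Let $B$ balance $v_1,\ldots,v_n$. For every $S\subseteq[n]$ and $t\in[-1,1]^S$ there is $r\in\spm^S$ with $V(r-t)\in2B$.
\end{lemma}

\begin{proof}
We may replace $B$ by the convex hull of finitely many balanced sums and their negatives, so assume that $B$ is compact. It then suffices to treat $t\in2^{-k}\mathbb{Z}^S$. If $k\geq1$, take balancing signs for the set of coordinates that are odd multiples of $2^{-k}$, and move these coordinates by $\pm2^{-k}$ accordingly. The new vector lies in $[-1,1]^S\cap2^{1-k}\mathbb{Z}^S$, and $Vt$ has changed by an element of $2^{-k}B$. Repeat until all entries are in $\{-1,0,1\}$, and then replace the zeros in $S$ by balancing signs. The total change lies in $(2^{-k}+\cdots+2^{-1}+1)B\subseteq2B$.
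\end{proof}

\subsection{Examples that constrain the statements}\label{ssec:examples}

\begin{enumerate}
\item \emph{The order of the dilation in Theorem~\ref{thm:main} is optimal.} Let $d=1$, $n=k^2$ and $v_i=M=1/k$. The atoms of $X$ are spaced $2M$ apart and include $\pm1$. By the normal approximation with continuity correction~\cite[Section~XVI.4]{Feller71},
\[
\Pr[|X|<1]=\Pr[|Z|\leq1-M]+o(M).
\]
For large $k$, the segment $K=[-1+M/2,\,1-M/2]$ therefore has $\gamma(K)>\Pr[|X|<1]>1/2$. So $\Pr[X\in\lambda K]\geq\gamma(K)$ forces $\lambda\geq(1-M/2)^{-1}>1+M/2$.

\item \emph{The comparison is one-sided, and the set must be enlarged.} Fix an odd $k$, and take $k$ copies of $e_j/\sqrt k$ for each standard basis vector $e_j$. Then $\Sigma=I$, $M=1/\sqrt k$, and the coordinates of $X$ are independent. Let $d\to\infty$. We always have $\|X\|_\infty\leq\sqrt k$, while $\|Z\|_\infty\to\infty$ in probability, so there is no reverse comparison. Also, by Wallis' inequality,
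\[
\E|X_1|=\sqrt k\,2^{1-k}\binom{k-1}{(k-1)/2}>\sqrt{2/\pi}=\E|Z_1|.
\]
By the law of large numbers, suitable $\ell_1$ balls $K$ have $\gamma(K)\to1$ and $\Pr[X\in K]\to0$.

\item \emph{The balancing assumption is necessary.} Suppose that a compact symmetric convex set $B$ satisfies~\eqref{eq:general} for all $K$, even with a larger dilation factor. Letting $K$ be a ball of radius tending to $0$, we find a signed sum in $B$. Since~\eqref{eq:norm} passes to subfamilies, $B$ satisfies~\eqref{eq:general} for all subfamilies only if it balances the vectors.
\end{enumerate}

\subsection{Structure of the proof}

Let $Y$ be any random vector independent of $X$. Conditioning on $Y$ and applying Theorem~\ref{thm:anderson}, we get
\begin{equation}\label{eq:noise}
\Pr[X\in K+B]\geq\Pr[X+Y\in K]
\end{equation}
for every closed symmetric convex $K$. The left hand side does not depend on $Y$, which may be much larger than $B$. It remains to choose $Y$ so that $X+Y$ can be compared with a Gaussian. We do this in two ways.

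\paragraph{Case 1: $M\leq1/2$.} We take $Y=\sqrt{2M}\,Z$, and use Theorem~\ref{thm:logconcave} and Royen's inequality.

\paragraph{Case 2: $M>1/2$.} We add a uniform variable on $[-1,1]$ to each sign, and then replace the coefficients by Gaussians one at a time. This proves~\eqref{eq:crude}, which implies~\eqref{eq:general} in this range.

\section{Local Concentration Inequalities for Sums of Vectors}\label{sec:local}

For sets $A_0,A_1\subseteq\R^d$ and $\lambda\in[0,1]$, write $A_\lambda=(1-\lambda)A_0+\lambda A_1$. We prove the following.

\begin{proposition}\label{prop:bm}
Let $B$ balance $v_1,\ldots,v_n$. For all nonempty $A_0,A_1\subseteq\R^d$ and all $\lambda\in[0,1]$,
\begin{equation}\label{eq:bm}
\Pr[X\in A_0]\Pr[X\in A_1]\leq\Pr[X\in A_\lambda+B']\Pr[X\in A_{1-\lambda}+B'],
\end{equation}
where $B'=B$ if $\lambda=1/2$, and $B'=2B$ otherwise.
\end{proposition}

\subsection{A counting lemma}

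In~\cite{KK22}, events are compared through explicit injections. We use instead an elementary count of differences, in the spirit of the Marica-Sch\"onheim inequality~\cite{MS69}.

\begin{lemma}\label{lem:count}
Let $F,F'\subseteq\R^n$ be finite. If every centrally symmetric subset of $F$ has a translate contained in $F'$, then $|F|\leq|F'|$.
\end{lemma}

\begin{proof}
We use induction on $|F|$, the empty case being trivial. Let $F$ be nonempty. Then $F'$ is nonempty too, because a single point is centrally symmetric. For $e\neq0$, put
\[
F_e=\{x\in F: x+e\in F\},\qquad F'_e=\{x\in F':x+e\in F'\}.
\]
A point of $F$ that maximizes $\ip{x}{e}$ is not in $F_e$, so $|F_e|<|F|$.

Let $C\subseteq F_e$ be centrally symmetric, with center $c$. Then $C\cup(C+e)$ is a centrally symmetric subset of $F$, with center $c+e/2$. Its translate by some vector $t$ lies in $F'$, and this means that $C+t\subseteq F'_e$. By induction, $|F_e|\leq|F'_e|$. Summing over $e\neq0$ gives
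\[
|F|(|F|-1)\leq|F'|(|F'|-1).
\]
Both sets are nonempty, so $|F|\leq|F'|$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:bm} and Theorem~\ref{thm:anderson}}

\begin{proof}[Proof of Proposition~\ref{prop:bm}]
After multiplication by $4^n$, both sides of~\eqref{eq:bm} count pairs of sign vectors. As in~\cite{HKS21}, we compare the pairs with a given midpoint. For $m\in\{-1,0,1\}^n$, let $Q_m$ be the set of $x\in\spm^n$ that agree with $m$ on $\supp(m)$. These are exactly the sign vectors $x$ for which $2m-x$ is a sign vector as well. Put
\begin{align*}
F&=\{x\in Q_m:\ Vx\in A_0,\ \ V(2m-x)\in A_1\},\\
F'&=\{z\in Q_m:\ Vz\in A_\lambda+B',\ \ V(2m-z)\in A_{1-\lambda}+B'\}.
\end{align*}
It suffices to show $|F|\leq|F'|$ for each $m$, and we do so by Lemma~\ref{lem:count}.

Let $C\subseteq F$ be nonempty and centrally symmetric, with center $c$. Then $c\in\{-1,0,1\}^n$, the vector $c$ agrees with $m$ on $\supp(m)$, and every point of $C$ agrees with $c$ on $\supp(c)$. Hence $c=m+u$, where $u\in\spm^S$ and $S=\supp(c)\setminus\supp(m)$. Choose $r\in\spm^S$ such that
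\[
b:=V\big(r-(1-2\lambda)u\big)\in B'.
\]
This is possible by the definition of balancing if $\lambda=1/2$, and by Lemma~\ref{lem:round} otherwise. We claim that $C+r-u\subseteq F'$.

Write a point of $C$ as $m+u+e$, where $e$ is a sign vector on the complement of $\supp(c)$. Its reflection $m+u-e$ is also in $C$. Both points are in $F$, so
\[
V(m+u\pm e)\in A_0\qquad\mbox{and}\qquad V(m-u\pm e)\in A_1.
\]
The translated point is $z=m+r+e\in Q_m$, and it satisfies
\begin{align*}
Vz&=(1-\lambda)V(m+u+e)+\lambda V(m-u+e)+b\ \in\ A_\lambda+B',\\
V(2m-z)&=\lambda V(m+u-e)+(1-\lambda)V(m-u-e)-b\ \in\ A_{1-\lambda}+B'.
\end{align*}
Thus $z\in F'$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anderson}]
Apply Proposition~\ref{prop:bm} with $A_0=K+y$, $A_1=K-y$ and $\lambda=(1-s)/2$. Since $K$ is convex, $A_\lambda=K+sy$ and $A_{1-\lambda}=K-sy$. By the symmetry of $X$, $K$ and $B$, the two factors on each side of~\eqref{eq:bm} are equal. Taking square roots gives the second inequality in~\eqref{eq:anderson}, and the case $s=0$ gives the first.
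\end{proof}

\begin{remark}
For $d=1$ and weights of size at most $M$, rounding the coordinates greedily proves Lemma~\ref{lem:round} with $[-M,M]$ in place of $2B$. The argument above then shows that the probability of a closed segment does not decrease if its center is moved toward the origin and its length is increased by $2M$. This is the closed-segment form of~\cite[Lemma~3.6]{KK22}.
\end{remark}

\section{Log-Concavity of the Perturbed Sum: Proving Theorem~\ref{thm:logconcave}}\label{sec:logconcave}

Given the value of $X+\sqrt{2M}\,Z$, the signs have a law of the form
\begin{equation}\label{eq:ising}
\pi(x)\ \propto\ \exp\Big(-\tfrac12\ip{x}{Jx}+\ip{h}{x}\Big),\qquad x\in\spm^n,
\end{equation}
with $J$ positive semidefinite. If the signs were replaced by standard Gaussians, this law would have covariance $(I+J)^{-1}$. We show that almost the same upper bound holds for signs.

\begin{proposition}\label{prop:cov}
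Let $J$ be a positive semidefinite $n\times n$ matrix and let $0\leq\xi\leq1/4$. Suppose that $J_{ii}\leq\xi$ and $\sum_jJ_{ij}^2\leq1/4$ for all $i$. Then for every $h\in\R^n$, the measure~\eqref{eq:ising} satisfies
\[
\Cov_\pi(x)\preceq\Big(\big(1-\tfrac32\xi\big)I+J\Big)^{-1}.
\]
\end{proposition}

No bound on the operator norm of $J$ is assumed.

\subsection{Estimates for one sign and for two signs}

In this subsection and the next, expectations are with respect to $\pi$. Let $\E_i$ be the conditional expectation given all signs except $x_i$, and let $m_i=\E_ix_i$. For $f\colon\spm^n\to\R$, let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and at $x_i=-1$. Neither $m_i$ nor $\partial_if$ depends on $x_i$. Define
\[
D_if=f-\E_if=(x_i-m_i)\,\partial_if,
\]
and, for a fixed $f$,
\[
q_i=x_iD_if,\qquad\cE_i=\E[(D_if)^2]=\E[q_i^2],\qquad\cF_i=\E[m_i^2(D_if)^2].
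\]
We have $\E_iq_i=(1-m_i^2)\partial_if$ and $\E_i[(D_if)^2]=(1-m_i^2)(\partial_if)^2$. By Jensen's inequality,
\begin{equation}\label{eq:one}
(\E q_i)^2\leq\E[(\E_iq_i)^2]=\cE_i-\cF_i.
\end{equation}
So $\cF_i$ measures what we gain from the bias of the $i$'th sign. The next lemma shows that the same quantity controls the second-order loss caused by the interaction.

\begin{lemma}\label{lem:two}
Let $i\neq j$ and $\beta=J_{ij}$. For every $f$,
\[
\E[D_if\,D_jf]\ \geq\ \tanh(\beta)\,\E[q_iq_j]-\frac{\beta^2(1+|\beta|)^2}{2}\Big(\cF_i+\cF_j+|\beta|(\cE_i+\cE_j)\Big).
\]
\end{lemma}

The proof is a calculation on the four-point space $\spm^2$, and is given in Appendix~\ref{app:two}.

\subsection{Proof of Proposition~\ref{prop:cov}}

Let $L=\sum_iD_i$, $\alpha=1-\frac32\xi$ and $A=\alpha I+J$. Note that $\alpha\geq5/8$, so $A$ is positive definite.

\paragraph{Summation step.} We claim that for every $f$, the vector $\bar q=(\E q_1,\ldots,\E q_n)$ satisfies
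\begin{equation}\label{eq:bochner}
\E[(Lf)^2]\geq\ip{\bar q}{A\bar q}.
\end{equation}
Since $J$ is positive semidefinite, $|J_{ij}|\leq\xi\leq1/4$, and hence $(1+|J_{ij}|)^2/2\leq25/32$. We also have $|\tanh\beta-\beta|\leq|\beta|^3/3$ and $|\E[q_iq_j]|\leq(\cE_i+\cE_j)/2$. As $\frac{25}{32}+\frac16<1$, Lemma~\ref{lem:two} yields, for $i\neq j$,
\[
\E[D_if\,D_jf]\geq J_{ij}\E[q_iq_j]-J_{ij}^2\big(\cF_i+\xi\cE_i+\cF_j+\xi\cE_j\big).
\]
Sum this over ordered pairs. The quantity $\cF_i+\xi\cE_i$ receives the total coefficient $2\sum_{j\neq i}J_{ij}^2\leq1/2$. Moreover, $\sum_{i\neq j}J_{ij}\E[q_iq_j]\geq\E\ip{q}{Jq}-\xi\sum_i\cE_i$. Therefore,
\[
\E[(Lf)^2]=\sum_i\cE_i+\sum_{i\neq j}\E[D_if\,D_jf]\geq\E\ip{q}{Jq}+\sum_i\Big(\alpha\cE_i-\tfrac12\cF_i\Big).
\]
By convexity, $\E\ip{q}{Jq}\geq\ip{\bar q}{J\bar q}$. By~\eqref{eq:one} and $\alpha\geq1/2$, the $i$'th term of the last sum is at least $\alpha\bar q_i^{\,2}$. This proves~\eqref{eq:bochner}.

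\paragraph{Duality step.} Each $D_i$ is an orthogonal projection in $L^2(\pi)$, and $\pi$ has full support. Hence $L$ is self-adjoint and its kernel consists of the constants. Fix $\theta\in\R^n$ and let $\phi(x)=\ip{\theta}{x-\E x}$. Since $\E\phi=0$, there is $f$ with $Lf=\phi$.

The function $\phi-\theta_ix_i$ does not depend on $x_i$, so it is orthogonal to $D_if$. Using this, the Cauchy-Schwarz inequality and~\eqref{eq:bochner}, we obtain
\[
\E[\phi^2]=\sum_i\E[\phi\,D_if]=\ip{\theta}{\bar q}\leq\ip{\theta}{A^{-1}\theta}^{1/2}\ip{\bar q}{A\bar q}^{1/2}\leq\ip{\theta}{A^{-1}\theta}^{1/2}\,\E[\phi^2]^{1/2}.
\]
Thus the variance of $\ip{\theta}{x}$ is at most $\ip{\theta}{A^{-1}\theta}$, which is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:logconcave}}

Put $\delta=2M$ and $J=V^TV/\delta$. Up to a constant factor, the density of $X+\sqrt\delta\,Z$ is
\[
\sum_{x\in\spm^n}e^{-|y-Vx|^2/(2\delta)}=e^{-|y|^2/(2\delta)}\sum_{x\in\spm^n}\exp\Big(-\tfrac12\ip{x}{Jx}+\ip{V^Ty/\delta}{x}\Big).
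\]
Let $\pi$ be the measure~\eqref{eq:ising} with $h=V^Ty/\delta$. Differentiating twice gives
\begin{equation}\label{eq:hess}
-\nabla^2\log p(y)=\frac1\delta\,I-\frac1{\delta^2}\,V\,\Cov_\pi(x)\,V^T.
\end{equation}
By~\eqref{eq:norm},
\[
J_{ii}=\frac{|v_i|^2}{\delta}\leq\frac M2\leq\frac14\qquad\mbox{and}\qquad\sum_jJ_{ij}^2=\frac{\ip{v_i}{\Sigma v_i}}{\delta^2}\leq\frac14.
\]
So Proposition~\ref{prop:cov} applies with $\xi=M/2$. Writing $\alpha=1-3M/4$, we get
\[
V\,\Cov_\pi(x)\,V^T\preceq V(\alpha I+V^TV/\delta)^{-1}V^T=\Sigma(\alpha I+\Sigma/\delta)^{-1}\preceq\frac{\delta}{1+\alpha\delta}\,I.
\]
The last step holds because the eigenvalues of $\Sigma$ lie in $[0,1]$, where $s\mapsto s/(\alpha+s/\delta)$ is increasing. Substituting into~\eqref{eq:hess},
\[
-\nabla^2\log p(y)\succeq\frac{\alpha}{1+\alpha\delta}\,I=\frac1{\alpha^{-1}+\delta}\,I.
\]
For $M\leq1/2$ we have $\alpha(1+2M)=1+\frac54M-\frac32M^2\geq1$. Hence $\alpha^{-1}+\delta\leq1+4M$. \qed

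\section{The Gaussian Comparison and Its Consequences}\label{sec:proof}

\subsection{Inequality~\tops{\eqref{eq:general}}{(3)} for \tops{$M\leq1/2$}{M at most 1/2}}\label{ssec:small}

Let $\kappa=1+2M$, so that $\kappa^2\geq1+4M$. Let $\rho$ be the density of $X+\sqrt{2M}\,Z$ with respect to the law of $\kappa Z$. It is continuous and even, and by Theorem~\ref{thm:logconcave} it is log-concave. Its level sets $\{\rho\geq t\}$ are therefore closed, symmetric and convex. Using~\eqref{eq:noise} and then (Q3),
\begin{align*}
\Pr[X\in\kappa K+B]&\geq\Pr[X+\sqrt{2M}\,Z\in\kappa K]=\int_0^\infty\Pr[Z\in K,\ \rho(\kappa Z)\geq t]\,dt\\
&\geq\gamma(K)\int_0^\infty\Pr[\rho(\kappa Z)\geq t]\,dt=\gamma(K).
\end{align*}

\subsection{Inequality~\tops{\eqref{eq:crude}}{(4)}, and Inequality~\tops{\eqref{eq:general}}{(3)} for \tops{$M>1/2$}{M above 1/2}}

Let $\sigma=\sqrt{8/\pi}$, and let $u_1,\ldots,u_n$ be uniform on $[-1,1]$, independent of each other and of the signs. Then $w_i=x_i+u_i$ is uniform on $[-2,2]$, and~\eqref{eq:noise} gives
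\[
\Pr[X\in\sigma K+B]\geq\Pr\Big[\sum_iw_iv_i\in\sigma K\Big].
\]
We now use Kanter's argument~\cite{Kanter77}. The density of $\sigma g_i$ is at most $1/4$, so for all $t\geq0$,
\[
\Pr[|\sigma g_i|\leq t]\leq\min(t/2,1)=\Pr[|w_i|\leq t].
\]
Replace the coefficients $w_i$ by $\sigma g_i$, one index at a time. At step $i$, let $W$ be the sum of the other terms. Their coefficients have an even log-concave joint density, so by (Q1), the function $s\mapsto\Pr[sv_i+W\in\sigma K]$ is even and log-concave. It is thus nonincreasing in $|s|$, and the replacement cannot increase the probability. After $n$ steps the probability is $\Pr[G\in K]$, which proves~\eqref{eq:crude}.

If~\eqref{eq:norm} holds with $M>1/2$, then $\sigma<1+2M$, and~\eqref{eq:general} follows from~\eqref{eq:crude} and (Q2). This completes the proof of Theorem~\ref{thm:general}. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and the corollaries}

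\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply (Q4) to each subfamily of the vectors $v_i/(5M)$. It shows that $B=5MK$ balances $v_1,\ldots,v_n$. Since $K$ is convex, $(1+2M)K+B=(1+7M)K$, and~\eqref{eq:general} becomes~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:komlos}]
By (Q5), the cube $B=[-3\sqrt{2\pi},3\sqrt{2\pi}]^d$ balances the vectors. Apply~\eqref{eq:crude} to the box $K=\prod_j[-t_j,t_j]$. By (Q3), $\Pr[G\in K]\geq\prod_j\Pr[|G_j|\leq t_j]$, and $G_j$ has the law of $\sigma_jg$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
If $M\leq1/2$, then Jensen's inequality, (Q6) and the log-concavity of the function $\rho$ of Section~\ref{ssec:small} give
\[
\E\phi(X)\leq\E\phi(X+\sqrt{2M}\,Z)\leq\E\phi((1+2M)Z).
\]
If $M>1/2$, take $x_i$ to be the sign of $g_i$. Then $X=\E[\sqrt{\pi/2}\,G\mid x]$. Moreover, $(1+2M)Z$ has the law of the sum of $\sqrt{\pi/2}\,G$ and an independent centered Gaussian vector. Two applications of Jensen's inequality finish the proof.
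\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rlo}]
By John's theorem, we may choose coordinates in which $\|y\|\leq|y|\leq\sqrt d\,\|y\|$ for all $y$. Then $\E\|X\|^2\leq\sum|v_i|^2\leq dn$. Hence, with $R=2\sqrt{dn}$, we have $\Pr[\|X\|\leq R]\geq1/2$. Let $D$ be the unit ball of the norm. By Fubini's theorem,
\[
\int_{(R+s)D}\Pr[X\in sD+y]\,dy\geq\tfrac12\,\mathrm{vol}(sD).
\]
By Theorem~\ref{thm:anderson} with $B=HD$, the integrand is at most $\Pr[\|X\|\leq H+s]$. Dividing by the volume of $(R+s)D$ gives the assertion.
\end{proof}

\begin{remark}
For $d=1$ the segment $B=[-M,M]$ balances the weights. With $K=[-0.675,0.675]$, inequality~\eqref{eq:general} gives $\Pr[|X|\leq1]\geq1/2$ whenever $M\leq0.13$. Our results thus extend the small-weight case of Tomaszewski's inequality. They do not give a new proof of the full theorem of~\cite{KK22}.
\end{remark}

\section{Open Problems}\label{sec:open}

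\paragraph{Removing the dilation.} The first example in Section~\ref{ssec:examples} reflects the spacing of the atoms of $X$, which the set $B$ already accounts for. We do not know whether the factor $1+2M$ in Theorem~\ref{thm:general} is needed once $B$ is enlarged by a constant factor.

\begin{question}
Is there an absolute constant $C$ such that $\Pr[X\in K+CB]\geq\Pr[G\in K]$ for all vectors $v_1,\ldots,v_n$, all sets $B$ that balance them, and all closed symmetric convex sets $K$?
\end{question}

\paragraph{The least perturbation.} Theorem~\ref{thm:logconcave} uses a perturbation of variance $2M$. A single sign with weight $M$ shows that variance at least $M^2$ is needed for log-concavity.

\begin{question}
Under~\eqref{eq:norm} with $M\leq1/2$, is $X+\sqrt\delta\,Z$ log-concave for some $\delta=O(M^2\log(1/M))$, uniformly in the dimension?
\end{question}

\begin{appendices}

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

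Condition on all signs except $x_i$ and $x_j$. This does not affect $D_i$, $D_j$, $m_i$ or $m_j$, and every term in the lemma is the average of its conditional version. So we may assume that there are only two signs, indexed by $1$ and $2$. Call them $x$ and $y$. Their law is proportional to $\exp(-\beta xy+h_1x+h_2y)$ for some $h_1,h_2\in\R$.

\paragraph{Parametrization.} Put $\tau=\tanh\beta$, $t_1=\tanh h_1$ and $t_2=\tanh h_2$. Then
\[
\pi(x,y)=\frac{(1+t_1x)(1+t_2y)(1-\tau xy)}{4(1-\tau t_1t_2)},\qquad m_1=\tanh(h_1-\beta y)=\frac{t_1-\tau y}{1-\tau t_1y},
\]
and consequently
\[
x-m_1=\frac{x(1-t_1x)(1+\tau xy)}{1-\tau t_1y}.
\]
The formulas for the second sign are analogous. Since $\partial_1f$ depends only on $y$ and $\partial_2f$ only on $x$, there are real numbers $U,U',W,W'$ with
\[
\partial_1f=(1-\tau t_1y)(U+U'y),\qquad\partial_2f=(1-\tau t_2x)(W+W'x).
\]
In these terms,
\begin{equation}\label{eq:D}
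\begin{aligned}
D_1f&=x(1-t_1x)(1+\tau xy)(U+U'y),\\
D_2f&=y(1-t_2y)(1+\tau xy)(W+W'x).
\end{aligned}
\end{equation}
The coefficient of $y$ in $\partial_1f$ and the coefficient of $x$ in $\partial_2f$ both equal the coefficient of $xy$ in $f$. Hence $U'-\tau t_1U=W'-\tau t_2W$, and
\begin{equation}\label{eq:UW}
U'W'\geq-\frac{(U'-W')^2}{4}=-\frac{\tau^2(t_1U-t_2W)^2}{4}\geq-\frac{\beta^2}{2}\big(t_1^2U^2+t_2^2W^2\big).
\end{equation}

\paragraph{The mixed term.} Let
\[
N=\frac{(1-t_1^2)(1-t_2^2)(1-\tau^2)}{1-\tau t_1t_2}>0.
\]
By~\eqref{eq:D}, at each of the four points,
\[
\pi(x,y)\,(1-\tau xy)\,D_1f\,D_2f=\frac{N(1-\tau^2)}{4}\,xy\,(U+U'y)(W+W'x).
\]
Summing over $x$ and $y$, and then using~\eqref{eq:UW}, we get
\begin{equation}\label{eq:mixed}
\E[D_1f\,D_2f]-\tau\E[q_1q_2]=N(1-\tau^2)U'W'\geq-\frac{\beta^2}{2}N(1-\tau^2)\big(t_1^2U^2+t_2^2W^2\big).
\end{equation}

\paragraph{Bounding the error.} From~\eqref{eq:D} and the identity $\sum_{x=\pm1}(1-t_1x)(1+\tau xy)=2(1-\tau t_1y)$,
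\[
\cE_1=\frac N2\sum_{y=\pm1}\frac{1-\tau t_1y}{1-t_2y}\,(U+U'y)^2\geq(1-|\tau|)\,\frac N2\sum_{y=\pm1}\frac{(U+U'y)^2}{1-t_2y}\geq(1-|\tau|)NU^2.
\]
The last step is the Cauchy-Schwarz inequality, with $\sum_y(1-t_2y)=2$ and $\sum_y(U+U'y)=2U$. It follows that $N(1-\tau^2)U^2\leq(1+|\beta|)\cE_1$.

As $\tanh$ is $1$-Lipschitz, we have $|t_1|\leq|m_1|+|\beta|$ at every point. By the Cauchy-Schwarz inequality again, $t_1^2\leq(1+|\beta|)(m_1^2+|\beta|)$. Multiplying by $(D_1f)^2$ and taking expectations gives $t_1^2\cE_1\leq(1+|\beta|)(\cF_1+|\beta|\cE_1)$. Altogether,
\[
N(1-\tau^2)\,t_1^2U^2\leq(1+|\beta|)^2\big(\cF_1+|\beta|\cE_1\big).
\]
Exchanging the roles of the two signs gives the same bound for $N(1-\tau^2)t_2^2W^2$, with $\cF_2$ and $\cE_2$ on the right. Substituting both bounds into~\eqref{eq:mixed} proves the lemma. \qed

\end{appendices}

\end{document}
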